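\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{Min-Max Tropical Roots of Matrix Polynomials\\
with Positive Semidefinite Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tropical roots of a matrix polynomial $P$ are usually built from the norms
of its coefficients. When the coefficients are ill conditioned, these roots can
miss whole groups of eigenvalues. We take instead the tropical roots of the
scalar polynomials $x^*P(\lambda)x$ and form their Courant--Fischer values. In
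size $n$ and degree $d$, this gives $nd$ numbers $\tau_1\le\dots\le\tau_{nd}$.
If $P$ is regular and its coefficients are positive semidefinite, we prove that
its eigenvalues, sorted by modulus, satisfy
$\tau_m/(Cm)\le|\lambda_m|\le C(nd-m+1)\tau_m$, where $C$ is an absolute
constant. No conditioning, separation or commutativity is assumed. These are
the orders of Ostrowski's scalar bounds, and they are optimal for all $n$, all
$m$ and all $d\ge2$. For the same class of polynomials, a gap
$\tau_{m+1}>400\tau_m$ splits the spectrum: $|\lambda_m|\le20\tau_m$ and
$|\lambda_{m+1}|\ge\tau_{m+1}/20$, whether or not $m$ is a multiple of $n$.
\end{abstract}

\section{Introduction}

Before computing the eigenvalues of a matrix polynomial
\[
P(\lambda)=A_0+A_1\lambda+\dots+A_d\lambda^d,\qquad A_k\in\C^{n\times n},
\]
it is useful to know their orders of magnitude. We assume that $P$ is regular,
that is, $\det P\not\equiv0$, and we set $N=nd$. The eigenvalues
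$\lambda_1,\dots,\lambda_N$ are the zeros of $\det P$, completed by
$N-\deg\det P$ infinite eigenvalues and sorted by nondecreasing modulus. Any
coefficient, including $A_d$, may be singular or zero.

For $n=1$, the orders of magnitude are given by the tropical roots
$\alpha_1\le\dots\le\alpha_d$ of $\max_k|A_k|r^k$. Ostrowski~\cite{Ost} proved
that
\begin{equation}\label{eq:ost}
\frac{\alpha_m}{2m}\le|\lambda_m|\le2(d-m+1)\alpha_m .
\end{equation}
For matrices, Gaubert and Sharify~\cite{GS} introduced the tropical roots of
$\max_k\|A_k\|r^k$ and used them as scaling parameters. For $d=2$, they showed
that each root accounts for $n$ eigenvalues if the roots are far apart and the
coefficients are well conditioned. Sharper results, valid in every degree, were
derived from matrix versions of Pellet's theorem~\cite{BNS,Mel,NST}, and
products of eigenvalues were bounded in~\cite{AGS}. All these estimates involve
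inverses or determinants of coefficients. This is unavoidable, since
eigenvalues may otherwise lie far from every tropical root; see~\cite{Per} for
the consequences for scaling. The finer tropical eigenvalues, defined by an
optimal assignment problem, give the right asymptotics under a genericity
condition~\cite{ABG}.

We call $P$ \emph{positive} if it is regular and all the $A_k$ are Hermitian
positive semidefinite. For such coefficients, regularity means that $P(1)$ is
positive definite. The main example is a damped mechanical system, whose damping
matrix $A_1$ often has low rank. For a positive $P$ we have
$\|A_k\|=\max_{\|x\|=1}x^*A_kx$, so the construction of~\cite{GS} first
optimizes over $x$ and then takes tropical roots. We ask what happens when
these two operations are exchanged.

Let $\alpha_1(x)\le\dots\le\alpha_d(x)$ be the tropical roots of
$\max_k(x^*A_kx)r^k$, and put
\begin{equation}\label{eq:tau}
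\tau_{ij}=\inf_{\dim F=j}\ \sup_{x\in F\setminus\{0\}}\alpha_i(x),
\qquad 1\le i\le d,\quad 1\le j\le n,
\end{equation}
where $F$ ranges over the subspaces of $\C^n$. These $N$ numbers, sorted as
$\tau_1\le\dots\le\tau_N$, are the \emph{min-max tropical roots} of $P$. Our
main result is that every positive $P$ satisfies
\begin{equation}\label{eq:main}
\frac{\tau_m}{Cm}\le|\lambda_m|\le C(N-m+1)\tau_m,\qquad 1\le m\le N,
\end{equation}
with an absolute constant $C$. Thus~\eqref{eq:ost} extends to positive matrix
polynomials, and no condition number appears. For $d=2$ one can take $C=4$. In
general we prove that $C$ exists, but we do not give a numerical value.

Much is already known about positive matrix polynomials. Min-max principles,
which go back to Duffin~\cite{Duf}, and inertia arguments~\cite{NN} describe
real eigenvalues. Theorems of Enestr\"om--Kakeya type~\cite{DW} and numerical
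ranges~\cite{JTTV} enclose the whole spectrum. Perturbation theory covers
nearly modal damping~\cite{Ves} and strong damping~\cite{Tas}. To our
knowledge, \eqref{eq:main} is the first two-sided estimate of each individual
eigenvalue, real or not, that holds throughout the class with factors depending
only on $m$ and $N$.

The following example shows what is gained. For a small $\varepsilon>0$, let
\[
P(\lambda)=\varepsilon\begin{pmatrix}1&0\\0&7\end{pmatrix}
+\lambda\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\lambda^2\varepsilon\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]
Then $\varepsilon^{-1}\det P(\lambda)=\varepsilon\lambda^4+2\lambda^3
+8\varepsilon\lambda^2+8\lambda+7\varepsilon$, so the eigenvalues are
asymptotic to $-7\varepsilon/8$, $\pm2\ii$ and $-2/\varepsilon$. The tropical
roots built from the norms are $7\varepsilon/2$ and $2/\varepsilon$, and the
tropical eigenvalues are $\varepsilon,7\varepsilon,1/\varepsilon,1/\varepsilon$.
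Neither list detects the pair $\pm2\ii$. The min-max tropical roots are
asymptotic to $7\varepsilon/8,\,2,\,2,\,2/\varepsilon$.

Section~\ref{sec:roots} shows how to count the min-max roots by inertia.
Section~\ref{sec:sub} expresses a weighted count of the eigenvalues in a disc
as a concave function of an orthogonal projection. This concavity is the main
tool in the proof of~\eqref{eq:main}, given in Section~\ref{sec:loc}. In
Section~\ref{sec:split}, we show that the factors $m$ and $N-m+1$ disappear at
a gap. Section~\ref{sec:ex} shows that they are needed in general.

\section{Min-max tropical roots}\label{sec:roots}

Let $a_0,\dots,a_d\ge0$ be not all zero. The function $r\mapsto\max_ka_kr^k$
has $d$ tropical roots in $[0,\infty]$. A number $r\in(0,\infty)$ is a root of
multiplicity $l-k$, where $k$ and $l$ are the smallest and the largest index
attaining the maximum at $r$. The multiplicity of $0$ is $\min\{k:a_k>0\}$, and
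that of $\infty$ is $d-\max\{k:a_k>0\}$. See~\cite{GS,AGS} for the relation
with the Newton polygon.

From now on, $P$ is positive. It is convenient to replace maxima by sums. For
$r>0$ and $1\le i\le d$, define the Hermitian matrix
\[
Q_i(r)=\sum_{k<i}A_kr^k-\sum_{k\ge i}A_kr^k .
\]
For $x\ne0$, the function $r\mapsto r^{1/2-i}x^*Q_i(r)x$ is strictly
decreasing. Hence there is a unique $\rho_i(x)\in[0,\infty]$ such that
$x^*Q_i(r)x$ is positive for $r<\rho_i(x)$ and negative for $r>\rho_i(x)$.
Define $\rho_{ij}$ by~\eqref{eq:tau} with $\rho_i(x)$ in place of
$\alpha_i(x)$, sort these numbers as $\rho_1\le\dots\le\rho_N$, and set
\[
\nu(r)=\#\{m:\rho_m<r\}.
\]
We write $n_-(Q)$ for the number of negative eigenvalues of $Q$. Part (a) below
is the argument of Cauchy's root bound, and part (b) is the usual min-max
principle for a monotone Hermitian family.

\begin{proposition}\label{prop:rho}
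Let $P$ be positive.
\begin{enumerate}
\item[(a)] $\tau_m/2\le\rho_m\le2\tau_m$ for all $m$.
\item[(b)] $n_-(Q_i(r))=\#\{j:\rho_{ij}<r\}$, so that
$\nu(r)=\sum_in_-(Q_i(r))$. If $r$ is none of the $\rho_m$, all the $Q_i(r)$
are invertible.
\item[(c)] The numbers $\rho_m$ of $\lambda^dP(1/\lambda)$ are the inverses of
those of $P$. Those of a block diagonal polynomial are obtained by merging the
lists of its blocks.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) It suffices to compare $\alpha_i(x)$ and $\rho_i(x)$. Let $a_k=x^*A_kx$.
Both numbers vanish exactly when $a_0=\dots=a_{i-1}=0$, and both are infinite
exactly when $a_i=\dots=a_d=0$. In the remaining case, scale so that
$\alpha_i(x)=1$ and $\max_ka_k=1$. The maximum is then attained at an index
$<i$ and at an index $\ge i$. Therefore
$x^*Q_i(2)x\le\sum_{k<i}2^k-2^i<0$ and
$x^*Q_i(1/2)x\ge2^{1-i}-\sum_{k=i}^d2^{-k}>0$.

(b) We have $\rho_{ij}<r$ if and only if $Q_i(s)$ is negative definite on some
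$j$-dimensional subspace for some $s<r$. By monotonicity and continuity, this
is equivalent to $n_-(Q_i(r))\ge j$. Suppose that $Q_i(r)$ is singular, with
$j-1$ negative eigenvalues. Then $\rho_{ij}\ge r$. Since $Q_i(r)$ is negative
semidefinite on a $j$-dimensional subspace, also $\rho_{ij}\le r$.

(c) This follows from (b). For the reversed polynomial, the $i$th matrix at the
point $1/r$ is $-r^{-d}Q_{d+1-i}(r)$.
\end{proof}

The subspaces that exhibit these inertias can be chosen nested.

\begin{lemma}\label{lem:flag}
Let $r>0$ be none of the $\rho_m$, and let $m_i=n_-(Q_i(r))$. There are
subspaces $F_1\subset\dots\subset F_d$ and $F_1'\supset\dots\supset F_d'$ of
$\C^n$, with $\dim F_i=n-m_i$ and $\dim F_i'=m_i$, such that $Q_i(r)$ is
positive definite on $F_i$ and negative definite on $F_i'$.
\end{lemma}

\begin{proof}
Choose for $F_1$ a maximal positive definite subspace of $Q_1(r)$. Since
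$Q_{i+1}(r)-Q_i(r)=2A_ir^i\succeq0$, the form $Q_{i+1}(r)$ is positive definite
on $F_i$. We obtain $F_{i+1}$ by adding to $F_i$ a maximal positive definite
subspace of its $Q_{i+1}(r)$-orthogonal complement. The $F_i'$ are obtained in
the same way from $-Q_d(r)\preceq\dots\preceq-Q_1(r)$.
\end{proof}

\begin{remark}
Let $\alpha_1\le\dots\le\alpha_d$ be the tropical roots of
$\max_k\|A_k\|r^k$. Suppose that the coefficients at the vertices of its Newton
polygon have condition number at most $\kappa$. For a unit vector $x$, the
Newton polygon of the numbers $x^*A_kx$ then lies between this polygon and its
translate by $-\log\kappa$. Hence $\alpha_i/\kappa\le\tau_{ij}\le\kappa\alpha_i$
for all $j$. In the well conditioned case, the min-max roots thus reduce to the
roots of~\cite{GS}, each repeated $n$ times.
\end{remark}

\section{Matrix polynomials and orthogonal projections}\label{sec:sub}

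Let $H=H_0\oplus\dots\oplus H_d$ be the orthogonal sum of $d+1$ copies of
$\C^n$. We call $H_k$ the $k$th \emph{level}, and write $H_{<k}$ and
$H_{\le k}$ for partial sums. Let $K$ be the operator equal to $kI$ on $H_k$.
The map $\Phi x=(A_0^{1/2}x,\dots,A_d^{1/2}x)$ from $\C^n$ to $H$ is injective,
and
\[
P(z)=\Phi^*z^K\Phi .
\]
For any $n$-dimensional subspace $W$ of $H$, with an orthonormal basis given by
the columns of $V$, define
\[
p_W(z)=\det(V^*z^KV),\qquad
t(W)=\sum_{p_W(\zeta)=0,\ |\zeta|<1}\frac{1-|\zeta|^2}{|1-\zeta|^2},
\]
where zeros are counted with multiplicity. We have $p_W(1)=1$, and the
coefficients of $p_W$ are nonnegative by the Cauchy--Binet formula. For
$W_r=r^{K/2}\Phi\C^n$ we get $p_{W_r}(z)=\det P(rz)/\det P(r)$, so that
\begin{equation}\label{eq:tr}
t(W_r)=\sum_{|\lambda_j|<r}\frac{r^2-|\lambda_j|^2}{|r-\lambda_j|^2}.
\end{equation}
In this sum, each eigenvalue much smaller than $r$ has a weight close to one.

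For an operator $X$ on $H$, let $X_\theta=e^{\ii\theta K}Xe^{-\ii\theta K}$.
Let $\mu$ be the measure $d\theta/(2\pi(1-\cos\theta))$ on $(-\pi,\pi)$. The
next lemma rests on a boundary form of the Poisson--Jensen formula.

\begin{lemma}\label{lem:int}
If $\Pi$ is the orthogonal projection onto $W$, then
\[
t(W)=\tr K\Pi+\frac14\int\log\det\bigl(I-(\Pi-\Pi_\theta)^2\bigr)\,d\mu(\theta).
\]
\end{lemma}

\begin{proof}
Let $\varphi_1,\dots,\varphi_n$ be the principal angles between $W$ and
$e^{\ii\theta K}W$. Then $|p_W(e^{\ii\theta})|=\prod_j\cos\varphi_j$, and the
nonzero eigenvalues of $\Pi-\Pi_\theta$ are the nonzero numbers
$\pm\sin\varphi_j$. Also, $p_W'(1)=\tr K\Pi$. The right-hand side therefore
equals
\[
p_W'(1)+\int\log|p_W(e^{\ii\theta})|\,d\mu(\theta).
\]
The integrand is even and vanishes at $0$, so the integral converges.

We compute the contribution of each factor $(z-\zeta)/(1-\zeta)$ of $p_W$,
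keeping real parts and even parts in $\theta$. Its contribution to $p_W'(1)$ is
$\re\frac1{1-\zeta}$. If $|\zeta|>1$, the even part of the logarithm of its
modulus is $\sum_{j\ge1}j^{-1}(1-\cos j\theta)\re\zeta^{-j}$. By Fej\'er's
identity $\int(1-\cos j\theta)\,d\mu=j$, this has integral
$\re\frac1{\zeta-1}$, and the total contribution is $0$. The same holds for
$|\zeta|=1$, by taking a radial limit (recall that $\zeta\ne1$). If
$|\zeta|<1$, the expansion holds with $\zeta^j$ in place of $\zeta^{-j}$. The
total contribution is then
$\re\frac{1+\zeta}{1-\zeta}=\frac{1-|\zeta|^2}{|1-\zeta|^2}$.
\end{proof}

The expression in Lemma~\ref{lem:int} is a concave function of $\Pi$ on the set
$0\preceq\Pi\preceq I$. We use this through the tangent inequality.

\begin{lemma}\label{lem:tan}
Let $W^0$ be an $n$-dimensional subspace with projection $\Pi^0$. Suppose that
$\Delta(\theta)=\Pi^0-\Pi^0_\theta$ has norm less than $1$ for all $\theta$,
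and set
\[
J(\theta)=\tfrac12\Delta(\theta)\bigl(I-\Delta(\theta)^2\bigr)^{-1},\qquad
\Gamma=K-\int\bigl(J(\theta)+J(-\theta)\bigr)\,d\mu(\theta).
\]
Then every $n$-dimensional subspace $W$, with projection $\Pi$, satisfies
\[
t(W)\le t(W^0)+\tr\Gamma(\Pi-\Pi^0).
\]
\end{lemma}

\begin{proof}
The integral converges because $J$ is smooth and $J(0)=0$. The function
$f(Z)=\frac14\log\det(I-Z)+\frac14\log\det(I+Z)$ is concave on the Hermitian
contractions, and its gradient at $\Delta(\theta)$ is $-J(\theta)$. With
$X=\Pi-\Pi^0$, we get
\[
f(\Pi-\Pi_\theta)\le f(\Delta(\theta))-\tr J(\theta)(X-X_\theta).
\]
Since $e^{-\ii\theta K}\Delta(\theta)e^{\ii\theta K}=-\Delta(-\theta)$, the
last trace equals $\tr(J(\theta)+J(-\theta))X$. It remains to integrate and to
apply Lemma~\ref{lem:int}.
\end{proof}

\section{Location of the eigenvalues}\label{sec:loc}

The following theorem bounds the weighted count~\eqref{eq:tr} by the integer
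$\nu$. It matters that no constant multiplies $\nu$, since this is what lets us
compare $\lambda_m$ and $\rho_m$ at the same index.

\begin{theorem}[Counting inequality]\label{thm:count}
There is an absolute constant $c\in(0,1]$ such that, for every positive matrix
polynomial of any size and degree and every $r>0$,
\[
\sum_{|\lambda_j|<r}\frac{r^2-|\lambda_j|^2}{|r-\lambda_j|^2}\le\nu(r/c).
\]
For $d\le2$, the inequality holds with $c=1$.
\end{theorem}

We prove it in Sections~\ref{sec:quad} and~\ref{sec:gen}, after deriving its
consequences.

\begin{theorem}[Tropical location of the eigenvalues]\label{thm:loc}
Let $P$ be positive and let $c$ be as in Theorem~\ref{thm:count}. For
$1\le k\le m\le l\le N$,
\[
c\,\frac{m-k+1}{m+k-1}\,\rho_k\le|\lambda_m|\le
\frac1c\,\frac{2N+1-m-l}{l-m+1}\,\rho_l .
\]
In particular,
\[
\frac{c\,\rho_m}{2m-1}\le|\lambda_m|\le\frac{2(N-m)+1}{c}\,\rho_m,
\]
and~\eqref{eq:main} holds with $C=4/c$.
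\end{theorem}

\begin{proof}
Let $0<r<c\rho_k$, so that $\nu(r/c)\le k-1$. If $|\lambda_m|<r$, each of
$\lambda_1,\dots,\lambda_m$ has weight at least
$(r-|\lambda_m|)/(r+|\lambda_m|)$ in Theorem~\ref{thm:count}. Thus
$m(r-|\lambda_m|)\le(k-1)(r+|\lambda_m|)$, that is,
$|\lambda_m|\ge r(m-k+1)/(m+k-1)$. This also holds if $|\lambda_m|\ge r$.
Letting $r$ tend to $c\rho_k$ gives the lower bound. The upper bound is the
lower bound for $\lambda^dP(1/\lambda)$, by Proposition~\ref{prop:rho}(c).
Finally, \eqref{eq:main} follows from Proposition~\ref{prop:rho}(a).
\end{proof}

A shift of the index removes the dependence on the dimension. For instance,
$|\lambda_m|\ge c\rho_{\lceil m/2\rceil}/3$. Another consequence is that the
orders of magnitude of the eigenvalues survive large relative changes of the
coefficients, even when the eigenvalues are defective.

\begin{corollary}
Let $P$ be positive, and let $\tilde P$ have coefficients with
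$A_k\preceq\tilde A_k\preceq\kappa A_k$ for all $k$. Then its eigenvalues
satisfy $L^{-1}|\lambda_m|\le|\tilde\lambda_m|\le L|\lambda_m|$, where
$L=\kappa(2m-1)(2(N-m)+1)/c^2$.
\end{corollary}

\begin{proof}
A termwise comparison gives $\tilde Q_i(\kappa r)\preceq\kappa^iQ_i(r)$ and
$Q_i(\kappa r)\preceq\kappa^{i-1}\tilde Q_i(r)$. By
Proposition~\ref{prop:rho}(b), $\rho_m/\kappa\le\tilde\rho_m\le\kappa\rho_m$.
Apply Theorem~\ref{thm:loc} to both polynomials.
\end{proof}

\begin{remark}
Suppose that $P$ depends on a small parameter and remains positive. By
\eqref{eq:main}, $|\lambda_m|$ and $\tau_m$ have the same leading exponent
whenever one of them has a leading exponent. Within this class, no genericity
condition like that of~\cite{ABG} is needed.
\end{remark}

\subsection{Quadratic matrix polynomials}\label{sec:quad}

For $d=2$ there is a short proof. It applies an inequality of Fan~\cite{Fan} to
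a resolvent form of the dissipative linearization used in mechanics~\cite{Ves}.
The case $d=1$ is covered by taking $A_2=0$.

\begin{proof}[Proof of Theorem~\ref{thm:count} for $d=2$]
A scaling of $\lambda$ and a congruence reduce the problem to $r=1$ and
$P(1)=I$. Let
\[
M=\begin{pmatrix}0&0\\0&I\end{pmatrix}
+\begin{pmatrix}A_2^{1/2}\\-A_0^{1/2}\end{pmatrix}
\begin{pmatrix}A_2^{1/2}&A_0^{1/2}\end{pmatrix}.
\]
Sylvester's determinant identity gives
\[
\det(I-(1-z)M)=z^n\det\bigl(I-(1-z)(A_2-z^{-1}A_0)\bigr)=\det P(z).
\]
So the finite eigenvalues $\lambda_j$ of $P$ correspond to the nonzero
eigenvalues $1/(1-\lambda_j)$ of $M$. The sum to be bounded is
$\sum_{|\lambda_j|<1}(2\re\frac1{1-\lambda_j}-1)$. By the Schur decomposition,
it is the trace of the compression of $M+M^*-I$ to an invariant subspace of
$M$. It is therefore at most the sum of the positive eigenvalues of
\[
M+M^*-I=\diag(2A_2-I,\ I-2A_0)=-\diag(Q_2(1),Q_1(1)).
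\]
There are $\nu(1)$ of these, and each is at most $1$.
\end{proof}

\subsection{Matrix polynomials of arbitrary degree}\label{sec:gen}

When $d\ge3$, eigenvalues can enter the right half-plane, and no dissipative
linearization is available. We compare $W_r$ with a subspace $W^0$ whose
polynomial has all its small zeros exactly at the origin. The two subspaces
need not be close, but Lemma~\ref{lem:tan} is a global inequality.

For an operator $X$ on $H$, let $X^{(j)}$ be its $j$th block diagonal, which
maps each $H_k$ to $H_{k+j}$. Define
\[
\|X\|_{\mathrm w}=\sum_j(1+|j|)^2\|X^{(j)}\| .
\]
This norm is submultiplicative and invariant under adjoints. It dominates the
operator norms $\|X\|$ and $\|KX-XK\|$. We say that $X$ is \emph{raising} if
$X^{(j)}=0$ for $j\le0$. The Frobenius norm is denoted by $\|\cdot\|_F$.

\begin{proposition}\label{prop:key}
There is an absolute constant $\eta>0$ with the following property. Let $W$ be
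an $n$-dimensional subspace of $H$, let $Y$ be raising with
$\|Y\|_{\mathrm w}\le\eta$, and let $W'=(I-Y)W$. Then
\[
t(W)\le m:=\sum_{i=1}^d\bigl(n-\dim(W'\cap H_{<i})\bigr).
\]
\end{proposition}

\begin{proof}
We take $\eta$ small. All constants implied by $O(\eta)$ are absolute. Let
$T=(I-Y)^{-1}$. Then $W=TW'$, the operator $T-I$ is raising, and
$\|T-I\|_{\mathrm w}=O(\eta)$.

\medskip\noindent\emph{Step 1: the reference subspace.}
Let $G_k\subset H_k$ consist of the level $k$ components of the vectors of
$W'\cap H_{\le k}$. Put $G_{\le k}=G_0\oplus\dots\oplus G_k$ and $G=G_{\le d}$.
The projections $\Pi_G$ onto $G$ and $\Pi_G^\perp=I-\Pi_G$ commute with $K$.
Since $\dim G_k=\dim(W'\cap H_{\le k})-\dim(W'\cap H_{<k})$, we have
\[
\dim G=n,\qquad \tr K\Pi_G=\sum_kk\dim G_k=m .
\]
Let $W^0=TG$, and let $V_G$ be a union of orthonormal bases of the $G_k$. Up to
a positive factor, $p_{W^0}(z)$ equals
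\[
\det(V_G^*T^*z^KTV_G)=z^m\det\bigl(V_G^*\tilde T(z)TV_G\bigr),\qquad
\tilde T(z)=z^{-K}T^*z^K=\sum_{j\ge0}z^j(T^{(j)})^* .
\]
For $|z|\le1$ we have $\|\tilde T(z)T-I\|=O(\eta)$. Hence $p_{W^0}$ has a zero
of order $m$ at the origin and no other zero in the closed unit disc. In
particular, $t(W^0)=m$.

\medskip\noindent\emph{Step 2: a QR factorization.}
We claim that $T=UR$, where $U$ is unitary, $R$ leaves every $G_{\le k}$
invariant, and both $\|U-I\|_{\mathrm w}$ and $\|R-I\|_{\mathrm w}$ are
$O(\eta)$. This is the standard factorization near the identity in a Banach
algebra. For a Hermitian $Z$, put
\[
\mathcal L(Z)=\Pi_G\Bigl(\tfrac12Z^{(0)}+\sum_{j<0}Z^{(j)}\Bigr)\Pi_G
+\Pi_GZ\Pi_G^\perp+\tfrac12\Pi_G^\perp Z\Pi_G^\perp .
\]
Then $\mathcal L(Z)$ leaves every $G_{\le k}$ invariant,
$\mathcal L(Z)+\mathcal L(Z)^*=Z$, and
$\|\mathcal L(Z)\|_{\mathrm w}\le3\|Z\|_{\mathrm w}$. The map
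$X\mapsto\mathcal L(T^*T-I-X^*X)$ is a contraction of a ball of radius
$O(\eta)$ about $0$. If $X$ is its fixed point, then $R=I+X$ satisfies
$R^*R=T^*T$, and we take $U=TR^{-1}$.

\medskip\noindent\emph{Step 3: the gradient at $W^0$.}
Since $W^0=UG$, its projection is $\Pi^0=U\Pi_GU^*$, and
$\|\Pi^0-\Pi_G\|_{\mathrm w}=O(\eta)$. Therefore
\[
\Delta(\theta)=\sum_{j\ne0}(1-e^{\ii j\theta})(\Pi^0-\Pi_G)^{(j)}
\]
and its first two derivatives have norm $O(\eta)$. So Lemma~\ref{lem:tan}
applies, and $\|J''(\theta)\|=O(\eta)$. This gives
$\|J(\theta)+J(-\theta)\|=O(\eta)\theta^2$, and hence
$\|\Gamma-K\|=O(\eta)$.

We show next that $\Gamma$ commutes with $\Pi^0$. Let $Z$ be skew-Hermitian,
and for real $s$ let $p_s$ be the polynomial associated with $e^{sZ}W^0$. Its
coefficients of degree less than $m$ are smooth nonnegative functions of $s$
that vanish at $s=0$. They are thus $O(s^2)$, where the constant may depend on
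all the data. For small $s$, the zeros of $p_s$ in the unit disc are close to
the origin, so
\[
t(e^{sZ}W^0)=\re\frac1{2\pi\ii}\oint_{|z|=1/2}
\frac{1+z}{1-z}\,\frac{p_s'(z)}{p_s(z)}\,dz .
\]
Deleting the terms of degree less than $m$ from $p_s$ changes this expression
by $O(s^2)$ and turns it into $m$. Thus $t(e^{sZ}W^0)=t(W^0)+O(s^2)$. Applying
Lemma~\ref{lem:tan} for both signs of $s$, we obtain
$\tr\Gamma(Z\Pi^0-\Pi^0Z)=0$. Since $Z$ is arbitrary,
$\Gamma\Pi^0=\Pi^0\Gamma$.

It follows that $B=U^*\Gamma U-K$ is Hermitian, commutes with $\Pi_G$, and
satisfies $\|B\|\le\|\Gamma-K\|+\|KU-UK\|=O(\eta)$. Let $\Pi'$ be the
projection onto $U^*W=RW'$. Lemma~\ref{lem:tan} now reads
\begin{equation}\label{eq:two}
t(W)-m\le\tr K(\Pi'-\Pi_G)+\tr B(\Pi'-\Pi_G).
\end{equation}

\medskip\noindent\emph{Step 4: the sign of the right-hand side.}
Choose an orthonormal basis $V=(V_0,\dots,V_d)$ of $RW'$ such that the columns
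of $V_0,\dots,V_k$ span $R(W'\cap H_{\le k})$. The block $V_k$ has $\dim G_k$
columns. For a matrix of the shape of $V$, the subscript $lk$ refers to the
rows of level $l$ and to the $k$th block of columns. Since
$m=\sum_kk\|V_k\|_F^2$,
\begin{equation}\label{eq:K}
\tr K(\Pi'-\Pi_G)=\sum_{l,k}(l-k)\|V_{lk}\|_F^2 .
\end{equation}
Recall that $X=R-I$, and let $\xi=\|X\|_{\mathrm w}=O(\eta)$. Write
\[
V=E+D+XD,\qquad E=R\Pi_GR^{-1}V,\qquad D=\Pi_G^\perp R^{-1}V .
\]
The columns of $R^{-1}V_k$ lie in $W'\cap H_{\le k}\subset H_{<k}\oplus G_k$.
Hence $D_{lk}=0$ for $l\ge k$, and the columns of the $k$th block of $E$ lie in
$G_{\le k}$. In particular, $V_{lk}=(XD)_{lk}$ for $l>k$. The block
$(X^{(j)}D)_{lk}$ vanishes unless $l-k<j$, so the triangle inequality gives
\[
\Bigl(\sum_{l>k}(l-k)\|V_{lk}\|_F^2\Bigr)^{1/2}
\le\sum_{j\ge1}\sqrt j\,\|X^{(j)}\|\,\|D\|_F\le\xi\|D\|_F .
\]
On the other hand, $\Pi_G^\perp V=D+\Pi_G^\perp XD$, and $\Pi_G^\perp$
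preserves the levels. Consequently,
\[
\Bigl(\sum_{l<k}\|V_{lk}\|_F^2\Bigr)^{1/2}\ge(1-\xi)\|D\|_F,\qquad
\|\Pi_G^\perp V\|_F\le(1+\xi)\|D\|_F .
\]
By~\eqref{eq:K}, the first trace in~\eqref{eq:two} is at most
$(\xi^2-(1-\xi)^2)\|D\|_F^2=(2\xi-1)\|D\|_F^2$.

Since $B$ commutes with $\Pi_G$, the second trace involves only the two
diagonal blocks of $\Pi'-\Pi_G$ with respect to $G\oplus G^\perp$. The block on
$G^\perp$ is positive semidefinite, with trace $\|\Pi_G^\perp V\|_F^2$. The
block on $G$ is negative semidefinite, with the opposite trace. So the second
trace is at most $2\|B\|(1+\xi)^2\|D\|_F^2$. Altogether,
\[
t(W)-m\le(-1+O(\eta))\|D\|_F^2\le0
\]
when $\eta$ is a small enough absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Choose $c\in(0,1)$ with $\sum_{j\ge1}(1+j)^2c^{j/2}\le\eta$, and let $s=r/c$.
The sum~\eqref{eq:tr} is continuous in $r$, because $P$ has no positive
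eigenvalue, and $\nu$ is left continuous. We may therefore assume that $s$ is
none of the $\rho_m$.

Take the subspaces $F_i$ of Lemma~\ref{lem:flag} at the point $s$, and let
$\hat F_i=s^{K/2}\Phi F_i\subset W_s$. A vector $w=(w_0,\dots,w_d)\in\hat F_i$
satisfies $\sum_{k\ge i}\|w_k\|^2\le\sum_{k<i}\|w_k\|^2$. Hence there is a
contraction $Y_i:H_{<i}\to H_i$ such that $w_i=Y_i(w_0,\dots,w_{i-1})$ for all
$w\in\hat F_i$. Let $\hat Y$ be the raising operator whose $i$th block row is
$Y_i$. Its blocks have norm at most $1$, so $\|\hat Y^{(j)}\|\le1$ for all $j$.
A vector $w\in\hat F_i$ belongs to $\hat F_l$ for all $l\ge i$, so the
components of $(I-\hat Y)w$ at these levels vanish. Thus
$(I-\hat Y)\hat F_i\subset H_{<i}$.

Now let $Y=c^{K/2}\hat Yc^{-K/2}$. Then $Y^{(j)}=c^{j/2}\hat Y^{(j)}$, so
$\|Y\|_{\mathrm w}\le\eta$. The subspace $(I-Y)W_r=c^{K/2}(I-\hat Y)W_s$ meets
$H_{<i}$ in dimension at least $\dim F_i=n-n_-(Q_i(s))$.
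Proposition~\ref{prop:key} gives $t(W_r)\le\sum_in_-(Q_i(s))=\nu(s)$.
\end{proof}

\section{Splitting of the eigenvalues at a gap}\label{sec:split}

The splitting theorems of~\cite{GS,BNS,Mel,NST} use a coefficient that
dominates the others in every direction. They produce groups whose sizes are
multiples of $n$. In the next theorem, different coefficients may dominate in
different directions, and the groups can have any size.

\begin{theorem}[Splitting without condition numbers]\label{thm:split}
Let $P$ be positive and $1\le m<N$. If $\rho_{m+1}>100\rho_m$, then
\[
|\lambda_m|\le10\rho_m\qquad\text{and}\qquad|\lambda_{m+1}|\ge\rho_{m+1}/10 .
\]
In particular, if $\tau_{m+1}>400\tau_m$, then $|\lambda_m|\le20\tau_m$ and
$|\lambda_{m+1}|\ge\tau_{m+1}/20$.
\end{theorem}

\begin{proof}
Let $10\rho_m<r<\rho_{m+1}/10$. It suffices to show that $P$ has exactly $m$
eigenvalues of modulus less than $r$. After scaling, $r=1$. By
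Proposition~\ref{prop:rho}(b), $m_i=n_-(Q_i(s))$ is constant for
$1/10\le s\le10$, and $\sum_im_i=m$.

Take the subspaces $F_i$ of Lemma~\ref{lem:flag} at the point $10$, and the
subspaces $F_i'$ at the point $1/10$. Put $F_0=\{0\}$ and
$F_{d+1}=F_0'=\C^n$. Nonzero vectors of $F_i$ have $\rho_i(x)>10$, and those of
$F_i'$ have $\rho_i(x)<1/10$. Hence $\C^n=F_i\oplus F_i'$. With
$E_k=F_{k+1}\cap F_k'$, it follows that $F_{k+1}=F_k\oplus E_k$, and so
\[
\C^n=E_0\oplus\dots\oplus E_d,\qquad\sum_kk\dim E_k=m .
\]

Let $x\in E_k$ and $a_l=x^*A_lx$, with $a_l=0$ for $l\notin\{0,\dots,d\}$. Set
$u_\pm=\sum_{j\ge1}10^ja_{k\pm j}$. The condition $x\in F_{k+1}$ gives
$u_+\le a_k+u_-/100$, and the condition $x\in F_k'$ gives
$u_-\le a_k+u_+/100$. Therefore
\begin{equation}\label{eq:u}
u_\pm\le\tfrac{100}{99}\,a_k .
\end{equation}

For a general $x=\sum_kx_k$ with $x_k\in E_k$, let $\Phi_jx\in H$ be the vector
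whose component at level $k+j$ is $A_{k+j}^{1/2}x_k$. Then $\Phi=\sum_j\Phi_j$.
Summing~\eqref{eq:u} over $k$, we get
$\sum_{j\ge1}10^j\|\Phi_{\pm j}x\|^2\le\frac{100}{99}\|\Phi_0x\|^2$. By the
Cauchy--Schwarz inequality,
\[
\|\Phi x-\Phi_0x\|\le\beta\|\Phi_0x\|,\qquad
\beta=2\Bigl(\frac19\cdot\frac{100}{99}\Bigr)^{1/2}<\frac1{\sqrt2}.
\]
In particular, $\Phi_0$ is injective.

For $0\le s\le1$, let $\Psi_s=\Phi_0+s(\Phi-\Phi_0)$ and
$P_s(z)=\Psi_s^*z^K\Psi_s$. Given $|z|=1$ and $x\ne0$, put $y=\sum_kz^kx_k$ and
$w=\Phi_0y=z^K\Phi_0x\ne0$. Both $\Psi_sy$ and $z^K\Psi_sx$ are within distance
$\beta\|w\|$ of $w$, so each makes an angle less than $\pi/4$ with $w$. Thus
$\re y^*P_s(z)x>0$, and $P_s(z)$ is invertible on the unit circle. The number
of zeros of $\det P_s$ in the unit disc is therefore independent of $s$. We
have $P_1=P$. In a basis adapted to the $E_k$, the form $P_0(z)$ is block
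diagonal, and its $k$th block is $z^k$ times a positive definite matrix. So
this number is $m$.

The last assertion follows from Proposition~\ref{prop:rho}(a).
\end{proof}

\begin{remark}
By Proposition~\ref{prop:rho}(b), one value of $\nu$ costs $d$ inertia
computations of order $n$, or $O(dn^3)$ arithmetic operations. The $\rho_m$ can
then be approximated by bisection on $\log r$. They suggest scaling parameters
for the algorithm of~\cite{GS}, and Theorem~\ref{thm:split} certifies the sizes
of the groups. In the example of the introduction, these sizes are $1,2,1$. We
make no claim here about the resulting backward errors.
\end{remark}

\section{Extremal examples}\label{sec:ex}

\subsection{Quadratic matrix polynomials}\label{sec:exq}

We use a system with damping of rank one and a prescribed spectrum, in the
spirit of~\cite{Ves1}. Let $q\ge1$, and let $f$ and $g$ be the even and odd
parts of $(1+z)^{2q}$. We have
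\[
f(z)=\prod_{j=1}^q(z^2+\omega_j^2),\qquad\omega_j=\tan\frac{(2j-1)\pi}{4q},
\qquad\frac{g(\ii\omega)}{f(\ii\omega)}=\ii\tan(2q\arctan\omega).
\]
Computing residues gives $g(z)/f(z)=\sum_jv_j^2z/(z^2+\omega_j^2)$, where
$v_j=((1+\omega_j^2)/q)^{1/2}$. With $\Omega=\diag(\omega_1,\dots,\omega_q)$,
it follows that
\begin{equation}\label{eq:rankone}
\det(\Omega^2+z\,vv^T+z^2I)=f(z)+g(z)=(1+z)^{2q}.
\end{equation}
The coefficient of $z^{2q-1}$ shows that $\|v\|^2=2q$. All the eigenvalues of
this positive quadratic equal $-1$, whereas $\rho_{2q}\ge\rho_2(v)\ge2q$.
Theorem~\ref{thm:loc} gives $\rho_{2q}\le4q-1$, which is within a factor $2$ of
the truth.

\begin{remark}
Semidefiniteness cannot be weakened to Hermitian symmetry. The polynomials
\[
P_\pm(\lambda)=\begin{pmatrix}1&\lambda\\\lambda&1\pm\lambda^2\end{pmatrix}
\]
have the same values $|x^*A_kx|$ for all $x$ and $k$. All the eigenvalues of
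$P_+$ are infinite, but $P_-$ has the eigenvalues $\pm1/\sqrt2$.
\end{remark}

\subsection{Matrix polynomials of arbitrary degree}

A substitution in~\eqref{eq:rankone} shows that the losses due to the size and
to the degree multiply.

\begin{proposition}
For all $n\ge1$, $d\ge2$ and $1\le m\le N$, there is a positive $P$ with
$|\lambda_m|=1$ and $\tau_m\ge m/6$. There is also one with $|\lambda_m|=1$ and
$\tau_m\le6/(N-m+1)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:rho}(a) and (c), it suffices to obtain
$|\lambda_m|=1$ and $\rho_m\ge m/3$ for each $m$. The second assertion then
follows by reversal.

If $m\le d$, take $P=\diag((1+\lambda)^m,1,\dots,1)$. Comparing the two leading
coefficients of $(1+\lambda)^m$ gives $\rho_m\ge m$.

If $m>d$, let $q=\lfloor m/d\rfloor$ and $e=\lfloor d/2\rfloor$. The
polynomials $a=(1+\lambda)^e-\lambda^e$ and $b=\lambda^e$ have nonnegative
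coefficients. Hence
\[
B(\lambda)=(1+\lambda)^{d-2e}\bigl(a^2\Omega^2+ab\,vv^T+b^2I\bigr)
\]
is a positive monic polynomial of size $q$ and degree $d$.
By~\eqref{eq:rankone}, $\det B(\lambda)=(1+\lambda)^{qd}$. Its coefficient of
$\lambda^{d-1}$ is $e\,vv^T+(d-2e)I$. Therefore the largest of its numbers
$\rho_j$ is at least
\[
\rho_d(v)\ge e\|v\|^2=2qe\ge\frac{2qd}3\ge\frac m3 .
\]
Take $P=B$ if $q=n$, and $P=\diag(B,\lambda^{m-qd},1,\dots,1)$ otherwise. The
added entries contribute $m-qd$ zeros both to the eigenvalues and to the
numbers $\rho_j$, and all their other contributions are infinite. Thus
$|\lambda_m|=1$ and $\rho_m\ge m/3$.
\end{proof}

Both factors in~\eqref{eq:main} are therefore optimal up to an absolute
constant, for every size, every index and every degree $d\ge2$.

\begin{thebibliography}{99}

\bibitem{ABG} M.~Akian, R.~Bapat, S.~Gaubert, Non-archimedean valuations of
eigenvalues of matrix polynomials, \emph{Linear Algebra Appl.} 498 (2016).
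arXiv:1601.00438.

\bibitem{AGS} M.~Akian, S.~Gaubert, M.~Sharify, Log-majorization of the moduli
of the eigenvalues of a matrix polynomial by tropical roots, \emph{Linear
Algebra Appl.} 528 (2017). arXiv:1304.2967.

\bibitem{BNS} D.~A.~Bini, V.~Noferini, M.~Sharify, Locating the eigenvalues of
matrix polynomials, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 1708--1727.

\bibitem{DW} G.~Dirr, H.~K.~Wimmer, An Enestr\"om--Kakeya theorem for Hermitian
polynomial matrices, \emph{IEEE Trans. Automat. Control} 52 (2007).

\bibitem{Duf} R.~J.~Duffin, A minimax theory for overdamped networks,
\emph{J. Rational Mech. Anal.} 4 (1955).

\bibitem{Fan} K.~Fan, On a theorem of Weyl concerning eigenvalues of linear
transformations II, \emph{Proc. Nat. Acad. Sci. USA} 36 (1950).

\bibitem{GS} S.~Gaubert, M.~Sharify, Tropical scaling of polynomial matrices,
in \emph{Positive Systems}, Lecture Notes in Control and Information Sciences
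389, Springer, 2009, 291--303. arXiv:0905.0121.

\bibitem{JTTV} B.~Jacob, C.~Tretter, C.~Trunk, H.~Vogt, Numerical range and
quadratic numerical range for damped systems, preprint, 2017.

\bibitem{Mel} A.~Melman, Generalization and variations of Pellet's theorem for
matrix polynomials, \emph{Linear Algebra Appl.} 439 (2013). arXiv:1210.0172.

\bibitem{NN} Y.~Nakatsukasa, V.~Noferini, Inertia laws and localization of real
eigenvalues for generalized indefinite eigenvalue problems, \emph{Linear
Algebra Appl.} 578 (2019).

\bibitem{NST} V.~Noferini, M.~Sharify, F.~Tisseur, Tropical roots as
approximations to eigenvalues of matrix polynomials, \emph{SIAM J. Matrix Anal.
Appl.} 36 (2015).

\bibitem{Ost} A.~Ostrowski, Recherches sur la m\'ethode de Graeffe et les
z\'eros des polynomes et des s\'eries de Laurent, \emph{Acta Math.} 72 (1940).

\bibitem{Per} J.~P\'erez, Scaled companion linearizations for coefficientwise
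backward stability, arXiv:2610.20285, 2026.

\bibitem{Tas} L.~Taslaman, Strongly damped quadratic matrix polynomials,
\emph{SIAM J. Matrix Anal. Appl.} 36 (2015).

\bibitem{Ves1} K.~Veseli\'c, On linear vibrational systems with one dimensional
damping, \emph{Applicable Analysis} 29 (1988).

\bibitem{Ves} K.~Veseli\'c, \emph{Damped Oscillations of Linear Systems},
Lecture Notes in Mathematics 2023, Springer, 2011.

\end{thebibliography}
\end{document}
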